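# The Limits of DR-PETS: Exact Approximation Thresholds for Robust Open-Loop Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** DR-PETS replaces the worst-case return over a $p$-Wasserstein ball of transition models by the ensemble return minus a gradient penalty. We determine how much any polynomial-time method can improve on this. For finite models with the rectangular total variation norm and $p\ge2$, the penalized return has error at most $H\epsilon^2$, where $\epsilon$ is the radius and $H=\sum_{i<T}\gamma^i i(i-1)$. Its maximizer has regret at most $2H\epsilon^2$. For long horizons and small $\epsilon T$, we prove that lowering either leading constant is NP-hard, even with one ensemble member and two actions. The same construction gives a lower bound for every $p$ and every value of $\epsilon T$, which we show is exact when models are compared by contamination. For Gaussian mean perturbations we obtain the optimal order of the error.

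## I. INTRODUCTION

Model-based planners score action sequences on a learned model, so they inherit its errors. PETS [2] mitigates this with an ensemble. Jesawada, Acernese, Russo and Del Vecchio [1] ask for more: the plan with the best worst-case return over a Wasserstein ball around the ensemble. They assume that the return is approximately linear on the ball and obtain a gradient penalty, which defines DR-PETS.

The error of this linearization is not quantified in [1]. One would expect Hessians, convex relaxations or dynamic programming to reduce it, particularly because the model set is $(x,u)$-rectangular. We show that, in the worst case, they cannot reduce it by even one percent unless P = NP.

The cause lies in two features of [1]: the plan is open-loop, and one model is drawn for the whole horizon. The adversary therefore sees the state and the action, but not the time. We store a secret in the phase of the state relative to the clock and let the plan read it back. This makes the adversary behave like two provers who cannot communicate.

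*Related work.* Gradient penalties are known to give the first-order expansion of Wasserstein-robust values [3], [4], and higher-order bounds appear in [5]. Regularized bounds for MDPs are given in [6]. These works do not limit what other algorithms can achieve.

Rectangular uncertainty is handled by dynamic programming when the adversary may vary over time, or when the policy is stationary and the horizon infinite [7], [8]. The discounted problem is P-complete [9]. Non-rectangular uncertainty is NP-hard, also to approximate [10], [11]. Since a time-invariant model couples the stages, some hardness is to be expected in our setting. Rectangular transitions are also known to be hard in combination with coupled costs [11], regret objectives [12], or the verification of set-valued policies [13], the last by a reduction from Max-Cut. To our knowledge, no earlier hardness result for robust MDPs matches the error of the first-order method in its leading constant.

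We borrow the idea that memoryless decisions under partial observation can encode constraint satisfaction [14]. Our conclusion is analogous to Håstad's approximation resistance [15], with the Taylor expansion in place of the random assignment.

*Contributions.* We prove that:

(i) the gradient penalty has the optimal leading error constant among polynomial-time evaluation methods (Theorem III.3);

(ii) its maximizer has the optimal leading regret constant among polynomial-time planners (Theorem III.4);

(iii) an explicit lower bound holds for all $p$ and all values of $\epsilon T$, and an algorithm attains it under contamination (Theorem III.5);

(iv) for Gaussian mean perturbations, the error of the penalty is optimal up to an absolute constant (Theorem IV.1).

The upper bound in Theorem III.1 is a routine Taylor estimate. The main contribution is the matching hardness.

## II. PRELIMINARIES AND PROBLEM SETUP

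We write $[K]=\{1,\dots,K\}$, $\operatorname{osc}h=\max h-\min h$, and $\|D\|_p$ for the $L^p$ norm of a random variable. The order $p\in[1,\infty]$ is fixed, $q$ is its conjugate exponent, and $\bar p=\min\{p,2\}$. Finite numerical parameters are rational, models are listed explicitly, and the horizon is written in unary.

### A. Open-loop planning

Let $\mathcal X$ and $\mathcal U$ be finite state and action sets, with reward $r:\mathcal X\times\mathcal U\to[0,1]$, discount $\gamma\in(0,1]$ and initial state $x_0$. Under a transition model $f$, the plan $\mathbf u\in\mathcal U^T$ earns
$$J(f)=J(f,\mathbf u)=\mathbb E_f\sum_{i=0}^{T-1}\gamma^i r(x_i,u_i).$$
Set
$$\Gamma=\sum_{i=0}^{T-1}\gamma^i,\qquad H=\sum_{i=0}^{T-1}\gamma^i\, i(i-1).$$

### B. The ambiguity set

The model set is a product $\mathcal F=\bigotimes_{x,u}\mathcal F_{x,u}$. Each row $(x,u)$ is either *known*, meaning that $\mathcal F_{x,u}$ is a singleton, or *uncertain*, meaning that $\mathcal F_{x,u}$ consists of all distributions on a listed set of successors.

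The norm is left general in [1]. We use the total variation norm whose balls are rectangular,
$$\|v\|=\max_{x,u}\tfrac12\sum_{y}|v(y\mid x,u)|.$$
Gradients and the dual norm $\|\cdot\|_*$ refer to the linear span of $\mathcal F-\mathcal F$.

Given an ensemble $\hat f_1,\dots,\hat f_B\in\mathcal F$, the robust value of a plan is
$$R_p=\inf \mathbb E\,J(\hat f_b+v). \tag{1}$$
The infimum is over random pairs $(b,v)$ such that $b$ is uniform on $[B]$, $\hat f_b+v\in\mathcal F$, and $\|v\|$ has $L^p$ norm at most $\epsilon$. This is the Wasserstein ball of [1], written with couplings. The DR-PETS objective is
$$S_p=\frac1B\sum_b J(\hat f_b)-\epsilon\Big(\frac1B\sum_b\|\nabla J(\hat f_b)\|_*^q\Big)^{1/q}, \tag{2}$$
with a maximum when $q=\infty$.

One forward and one backward recursion give the gradient. Its dual norm is the sum of its oscillations over the uncertain rows. Thus (2) is computable to any precision in polynomial time.

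### C. Problem statement

**Problem 1.** Find the smallest additive error with which $R_p(\mathbf u)$ can be estimated in polynomial time. Find also the smallest regret $\max_{\mathbf u'}R_p(\mathbf u')-R_p(\mathbf u)$ that a polynomial-time planner can guarantee.

Formula (2) ignores the nonnegativity of probabilities. The following condition makes this harmless, and all our finite hard instances satisfy it.

**Assumption 1.** For each $b$, either every listed successor of an uncertain row has $\hat f_b$-probability at least $B^{1/p}\epsilon$, or $\nabla J(\hat f_b)=0$ for every plan.

Our reductions start from Label Cover. An instance is a bipartite graph with a map $\pi_e:[K]\to[K]$ on each edge $e=(a,a')$. Labels $k_a,k_{a'}\in[K]$ satisfy $e$ if $\pi_e(k_a)=k_{a'}$.

**Fact 1** ([16], [17])**.** For every $\zeta>0$ there are $K$ and a polynomial-time reduction from SAT to Label Cover with the following property. Satisfiable formulas give YES instances, in which some labeling satisfies all edges. Unsatisfiable formulas give NO instances, in which every labeling satisfies at most a fraction $\zeta$ of the edges.

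We may take $K$ as large as we wish, by adding a label coordinate on which every $\pi_e$ is the identity.

Write $\mathbb E_e$ for the average over edges. In a NO instance, if each vertex carries a vector $\nu\in\mathbb R^K_{\ge0}$ with sum at most $s$, then
$$\mathbb E_e\sum_k\nu_a(k)\,\nu_{a'}(\pi_e k)\le\zeta s^2. \tag{3}$$
To see this, draw the labels independently from distributions that dominate the vectors $\nu/s$.

## III. MAIN RESULTS

We first quantify the linearization.

**Theorem III.1.** *Let Assumption 1 hold. Then $|R_p-S_p|\le T(\epsilon T)^{\bar p}$. If $p\ge2$, then $|R_p-S_p|\le H\epsilon^2$, and a plan maximizing $S_p$ has regret at most $2H\epsilon^2$.*

*Proof.* Let $f,f+v\in\mathcal F$. The expected reward at time $i$ is a product of $i$ stochastic matrices applied to a vector of oscillation at most one. Stochastic matrices increase neither the supremum norm nor the oscillation. The matrix $V$ of $v$ under any action satisfies $\|Vh\|_\infty\le\|v\|\operatorname{osc}h$, and hence $\operatorname{osc}(Vh)\le2\|v\|\operatorname{osc}h$.

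Along the segment from $f$ to $f+v$, the first derivative of this expected reward therefore has $i$ terms of size at most $\|v\|$. The second derivative has $i(i-1)$ terms of size at most $2\|v\|^2$. It follows that
$$|J(f+v)-J(f)-\langle\nabla J(f),v\rangle|\le\min\{H\|v\|^2,\;T^2\|v\|\}\le T(T\|v\|)^{\bar p}. \tag{4}$$

Replace $J$ in (1) by its linearization at $\hat f_b$. By Hölder's inequality, the resulting infimum is at least $S_p$. Equality in Hölder's inequality is attained by deterministic $v_b$ with $\|v_b\|\le B^{1/p}\epsilon$ and with $v_b=0$ whenever the gradient vanishes. These are feasible by Assumption 1, so the infimum equals $S_p$.

Taking expectations in (4) gives both error bounds. Applying the second to two plans gives the regret bound. ∎

We now associate a model with a Label Cover instance. Put
$$\mathcal Z=\{\pm1\}\times[K],\qquad L=2K,\qquad \ell=L+1,$$
and extend $\pi_e$ to $\mathcal Z$ by $\pi_e(\sigma,k)=(\sigma,\pi_ek)$. Fix a permutation $\omega$ of $\mathcal Z$ consisting of a single cycle. There are two actions, *run* and *tick*, with the following transitions.

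| State | run | tick |
|---|---|---|
| Start | Ask$(a)$, with $a$ the left end of a uniform edge | as for run |
| Ask$(a)$ | **uncertain:** stay, or *answer* $z$ and go to Hold$(a,z)$ | stay |
| Hold$(a,z)$ | stay | Ring$(a',\pi_ez)$, with $e=(a,a')$ a uniform edge at $a$ |
| Ring$(a',y)$ | **uncertain:** go to Ring$(a',\omega y)$, or *answer* $z'$ and go to Read$(\omega y,z')$ | stay |
| Read$(y,z')$ | Read$(\omega y,z')$ | End$(y,z')$ |
| End$(y,z')$ | stay | stay |

Here $y,z,z'\in\mathcal Z$. The ensemble has one member $\hat f$, in which every answer has probability $\rho$. The reward is $r_0+\varphi(y,z')$ at End$(y,z')$ and $r_0$ elsewhere. We choose $\rho$, $r_0$ and $\varphi$ later.

The plan $\mathbf u^\circ$ ticks at multiples of $\ell$ and runs otherwise. The times $(n-1)\ell+1,\dots,n\ell$ form *block* $n$, which consists of $L$ runs followed by a tick.

For a model $f=\hat f+v$, let $\alpha_a(z)$ be the probability of answer $z$ at Ask$(a)$. Let $\alpha_{a'}(z')$ be the probability of answer $z'$ at Ring$(a',y)$, averaged over $y$. The next lemma shows that, when answers are rare, the adversary can barely correlate the second answer with the first.

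**Lemma III.2.** *Let $\lambda=L\rho+\|v\|$ and $W=L^2\sum_{i=1}^{T-1}\gamma^i\binom{\lfloor(i-1)/\ell\rfloor}{2}$. Then*
$$J(f,\mathbf u^\circ)=r_0\Gamma+W\,\mathbb E_e\sum_{z,z'}\kappa_e(z,z')\,\alpha_a(z)\,\alpha_{a'}(z')\,\varphi(\pi_ez,z'), \tag{5}$$
*where $\max\{0,1-\lambda T\}\le\kappa_e\le1$. Moreover, $W\le H/2$. If $g\in(0,1)$ and $L\ge12/g$, there is $T_0$ such that $W\ge(1-g)H/2$ whenever $T\ge T_0$ and $\gamma\ge1-1/T_0$.*

*Proof.* Condition on the edge $e$, which is uniform and may be drawn in advance. Suppose the first answer is $z$. In each later block the coordinate $y$ makes one full turn, so it equals $\pi_ez$ at every tick. A second answer $z'$ therefore leads to End$(\pi_ez,z')$. This state is occupied at time $i$ exactly when the two answers fall in blocks $m<n\le\lfloor(i-1)/\ell\rfloor$.

Fix $m$, $n$ and the two answer times. The probability of this event is the product of the two answer probabilities and of fewer than $T$ probabilities of not answering. Each of the latter lies in $[1-\lambda,1]$.

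As the second answer time ranges over the runs of block $n$, the ring position takes each value exactly once. The products of answer probabilities therefore sum, over both times, to $L^2\alpha_a(z)\alpha_{a'}(z')$. This proves (5).

Write $2W=\sum_i\gamma^iw_i$. Then $w_i\le i(i-1)$, so $W\le H/2$. As $i\to\infty$, the ratio $w_i/(i(i-1))$ tends to $(L/\ell)^2\ge1-g/6$, so it exceeds $1-g/2$ from some $i_0$ on. Hence $2W\ge(1-g/2)(H-i_0^3)$. Finally, $H\ge e^{-1}\sum_{i<T_0}i(i-1)$, which exceeds $2i_0^3/g$ for large $T_0$. ∎

Theorem III.1 places $R_p$ in the interval $S_p\pm H\epsilon^2$. Our main result is that it is hard to tell the two ends of this interval apart.

**Theorem III.3.** *For every $\eta\in(0,1)$ there are $T_0$ and $c>0$ with the following property. Fix any*
$$p\in[2,\infty],\qquad T\ge T_0,\qquad \gamma\in[1-1/T_0,\,1],\qquad 0<\epsilon\le c/T.$$
*On instances with $B=1$ and two actions that satisfy Assumption 1, it is NP-hard to distinguish*
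$$R_p<S_p-(1-\eta)H\epsilon^2\qquad\text{from}\qquad R_p>S_p+(1-\eta)H\epsilon^2 .$$

*Proof.* Take a rational $g\in(0,\eta/20]$. Apply Fact 1 with $\zeta=g$ and with $K$ so large that $\Lambda:=gL\ge12$. Take $T_0$ from Lemma III.2, so that $H\le3W$, and let $c=g^2/(L+2)^3$.

Set $\rho=\epsilon$, $r_0=\frac12$, and
$$\varphi\big((\sigma,k),(\sigma',k')\big)=-g(\sigma+\sigma')+\big(\tfrac12-2g\big)\sigma\sigma'\big(1-2\cdot\mathbf 1[k=k']\big).$$
Then $|\varphi|\le\frac12$, and Assumption 1 holds. The first term of $\varphi$ induces the adversary to spend its whole budget moving mass from negative to positive answers. The second term then helps or hurts it, according to whether its labels agree.

Normalize by
$$s=\frac{\|v\|}{\epsilon},\qquad j(v)=\frac{J(\hat f+v,\mathbf u^\circ)-\Gamma/2}{W\epsilon^2},$$
and let $\bar R$ and $\bar S$ be $R_p$ and $S_p$ normalized in the same way.

*Step 1: a quadratic model.* For each vertex $a$, on either side, write $\alpha_a=\epsilon(1+\xi_a)$ and define
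$$d_a(k)=\xi_a(+1,k)-\xi_a(-1,k),\qquad M_a=\sum_kd_a(k),\qquad N_a=\sum_z\xi_a(z).$$
The definition of the norm gives
$$|M_a|\le\sum_k|d_a(k)|\le\sum_z|\xi_a(z)|\le2s,\qquad |N_a|\le s.$$
Put $\bar M=\frac12\mathbb E_e(M_a+M_{a'})$ and $C=\mathbb E_e\sum_kd_a(k)d_{a'}(\pi_ek)$.

Replacing $\kappa_e$ by one in (5) turns $j(v)$ into
$$Q(v)=-2\Lambda\bar M-g\,\mathbb E_e(M_aN_{a'}+M_{a'}N_a)+\big(\tfrac12-2g\big)\big(\mathbb E_eM_aM_{a'}-2C\big). \tag{6}$$
The quadratic part of $Q$ equals $\mathbb E_e\sum_{z,z'}\xi_a(z)\xi_{a'}(z')\varphi(\pi_ez,z')$, so its size is at most $2s^2$. For $s\le2$ we have $\lambda\le(L+2)\epsilon$, and therefore
$$|j(v)-Q(v)|\le\tfrac12(L+2)^3\epsilon T\le g^2/2. \tag{7}$$

*Step 2: the DR-PETS objective.* Let $s\le1$. Apply (4) to $gv$, apply (7) to $gv$ and to $0$, and divide by $g$. This gives
$$\Big|\frac{\langle\nabla J(\hat f),v\rangle}{W\epsilon^2}+2\Lambda\bar M\Big|\le3g+g+2g=6g .$$
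On the ball $s\le1$, the quantity $\bar M$ ranges over $[-2,2]$. Hence
$$\Big|\frac{\|\nabla J(\hat f)\|_*}{W\epsilon}-4\Lambda\Big|\le6g,\qquad |\bar S+4\Lambda|\le7g. \tag{8}$$

*Step 3: YES instances.* Let $(k_a)$ satisfy all edges. In every uncertain row of every vertex $a$, move mass $\epsilon$ from answer $(-1,k_a)$ to answer $(+1,k_a)$. This perturbation $v^*$ has $s=1$, $M_a=2$, $N_a=0$ and $C=4$. By (6) and (7),
$$\bar R\le j(v^*)\le-4\Lambda-2+9g. \tag{9}$$

*Step 4: NO instances.* Let $\Delta=2s-\bar M\ge0$ and $c_2=2-16g$. Expanding $(2s-M_a)(2s-M_{a'})\ge0$ gives
$$\mathbb E_eM_aM_{a'}\ge4s^2-4s\Delta.$$
By (3), $|C|\le4gs^2$. Substituting into (6),
$$Q(v)\ge-4\Lambda s+2(\Lambda-s)\Delta+c_2s^2. \tag{10}$$

The Wasserstein ball also allows large perturbations with small probability. To cover them, we show that every feasible $v$ satisfies
$$j(v)\ge-2\Lambda-(2\Lambda-c_2)s^2-g. \tag{11}$$
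For $s\le2$, this follows from (7), (10) and $2s\le1+s^2$.

For $s>2$, (4) and (8) give
$$j(v)\ge-g^2/2-(4\Lambda+6g)s-3s^2\ge-4\Lambda s-4s^2 .$$
The last expression exceeds the right side of (11) by at least
$$2\Lambda(s-1)^2-6s^2\ge(\Lambda/2-6)s^2\ge0.$$

Since $p\ge2$, every law admitted in (1) has $\mathbb Es^2\le1$. Averaging (11) gives
$$\bar R\ge-4\Lambda+2-17g. \tag{12}$$

By (8), (9) and (12), $R_p-S_p$ is negative in YES instances and positive in NO instances. In both cases its size is at least
$$(2-24g)W\epsilon^2\ge(1-13g)H\epsilon^2>(1-\eta)H\epsilon^2. \qquad∎$$

**Remark 1.** The number $S_p-H\epsilon^2$ is a certified lower bound on $R_p$, and it is conservative by at most $2H\epsilon^2$. By Theorem III.3, no polynomial-time certificate is always within $2(1-\eta)H\epsilon^2$ of $R_p$, unless P = NP.

A planner need not evaluate its plan, and it need not play $\mathbf u^\circ$. Neither freedom helps. Note that for fixed $T$, the objective (2) can be maximized in polynomial time by enumeration.

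**Theorem III.4.** *In the setting of Theorem III.3, no polynomial-time algorithm always returns a plan in $\mathcal U^T$ with regret at most $(2-\eta)H\epsilon^2$, unless P = NP.*

*Proof.* Given two Label Cover instances, build the model of Theorem III.3 for each. Merge their Start states, and let the action $u_0$ select the copy.

With known probability $1-g$, the first transition enters the selected copy as before. With probability $g$, it enters a deterministic *monitor*. The monitor counts time and pays reward one. At the first $t\ge1$ with $u_t\ne u_t^\circ$, it moves to an absorbing state with reward zero.

Suppose a plan selects a YES copy, and consider the model $\hat f+v^*$. If the plan first deviates from $\mathbf u^\circ$ at time $t\ge1$, it loses $g\sum_{t<i<T}\gamma^i$ in the monitor. Inside the copy, expected rewards up to time $t$ are unchanged. Under any plan, the probability of ever answering is at most $L\epsilon T\le g$, so each later expected reward lies in $[\frac{1-g}2,\frac{1+g}2]$. The deviation therefore gains no more than it loses.

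By (9), every plan that selects a YES copy has
$$R_p\le g\Gamma+(1-g)\big[\Gamma/2+W\epsilon^2(-4\Lambda-2+9g)\big].$$
By (12), selecting a NO copy and then following $\mathbf u^\circ$ gives
$$R_p\ge g\Gamma+(1-g)\big[\Gamma/2+W\epsilon^2(-4\Lambda+2-17g)\big].$$
The difference is
$$(1-g)(4-26g)W\epsilon^2\ge(2-17g)H\epsilon^2>(2-\eta)H\epsilon^2.$$
Hence, whenever exactly one copy is a YES instance, the planner must select the other.

We finish with Selman's self-reduction argument [18]. Given a formula, set its first variable in both ways and apply Fact 1 to the two resulting formulas. Run the planner and discard the formula it selects. If the original formula was satisfiable, so is the one retained. Repeating this for every variable decides SAT. ∎

We next remove the restrictions $p\ge2$ and $\epsilon T\le c$. Define
$$\psi(\delta)=\sum_{i=0}^{T-1}\gamma^i\,\mathbb P\big(\mathrm{Bin}(i,\delta)\ge2\big),\qquad \Psi_p(\epsilon)=\sup\big\{\mathbb E\psi(D):0\le D\le1,\ \|D\|_p\le\epsilon\big\}.$$

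We also consider a second transport cost, based on Huber's contamination model [19]. The cost of moving $\hat f_b$ to $f$ is the least $\delta\in[0,1]$ such that $f=(1-\delta)\hat f_b+\delta h$ for some $h\in\mathcal F$. Let $R^{\rm c}_p$ be (1) with this cost in place of $\|v\|$. The cost is at least $\|f-\hat f_b\|$, so $R_p\le R_p^{\rm c}$.

**Theorem III.5.** *Let $p\in[1,\infty]$.*

*(a) For every $\iota>0$, $R_p^{\rm c}$ can be estimated within $\frac12\Psi_p(\epsilon)+\iota$ in time polynomial in the input size and $1/\iota$.*

*(b) For all $\tau,\eta>0$ there is $T_0$ such that the following holds for every fixed $T\ge T_0$, $\gamma\in(0,1]$ and $\epsilon\le\tau/T$. Estimating either $R_p$ or $R_p^{\rm c}$ with error below $\frac12\Psi_p(\epsilon)-\eta T$ is NP-hard, even when $B=1$ and $\nabla J(\hat f)=0$.*

*Proof.* Simulate $(1-\delta)\hat f_b+\delta h$ by tossing an independent coin of bias $\delta$ at each step and using $h$ on heads.

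(a) Split the reward at time $i$ according to whether the first $i$ coins show at most one head. This gives
$$J=J_b^{\le1}(\delta,h)+J_b^{\ge2}(\delta,h),\qquad 0\le J_b^{\ge2}\le\psi(\delta).$$
The function $J_b^{\le1}$ is affine in $h$, with coefficients given by products of nominal transition matrices. Thus $m_b(\delta)=\min_{h\in\mathcal F}J_b^{\le1}(\delta,h)$ can be computed row by row.

Consider the infimum of $\mathbb E[m_b(D)+\psi(D)/2]$ over laws of $(b,D)$ with $b$ uniform, $D\in[0,1]$ and $\|D\|_p\le\epsilon$. It differs from $R_p^{\rm c}$ by at most $\Psi_p(\epsilon)/2$.

Coupling the coins shows that $m_b$ and $\psi$ are $T^2$-Lipschitz. Rounding $D$ down to a grid of mesh $\iota/(4T^2)$ preserves feasibility and changes the objective by less than $\iota/2$. What remains is a linear program of polynomial size, which we solve to accuracy $\iota/2$.

(b) Choose, in this order:

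- $A$ with $\tau/A\le\eta/3$;
- $\zeta$ with $\tau\sqrt\zeta\le\eta$;
- $K$ as in Fact 1, with $A/\ell\le\eta/3$;
- $T_0\ge3(\ell+A+\ell A^2)/\eta$.

Use our model with $\rho=0$, $r_0=1$ and $\varphi=-\mathbf 1[k=k']$. Any loss of reward requires two answers, so $\nabla J(\hat f)=0$ for every plan. We evaluate $\mathbf u^\circ$.

In a NO instance, (3) and (5) give
$$\Gamma-J(\hat f+v)\le\min\{\zeta T^3\|v\|^2,\;T\}\le\sqrt\zeta\,T^2\|v\|.$$
Since $\mathbb E\|v\|\le\tau/T$, we get $R_p^{\rm c}\ge R_p\ge\Gamma-\eta T$.

In a YES instance, let $h$ always answer $(+1,k_a)$ at vertex $a$, where $(k_a)$ satisfies all edges. Let $\delta\le A/T$. Call the coin sequence *bad* if a head falls on a tick or two heads fall in one block. This has probability at most
$$\delta(T/\ell+1)+T\ell\delta^2\le A/\ell+(A+\ell A^2)/T.$$
If the sequence is not bad, the first two heads produce the two answers. The reward is then zero from at most $\ell$ steps after the second head onward. Hence
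$$\Gamma-J\big((1-\delta)\hat f+\delta h\big)\ge\psi(\delta)-\ell-T\,\mathbb P(\text{bad})\ge\psi(\delta)-\tfrac23\eta T.$$

Now draw $\delta$ from any $D$ admitted in the definition of $\Psi_p$. By Markov's inequality, $\mathbb P(D>A/T)\le\eta/3$. Since $\psi\le T$ and the loss is always nonnegative,
$$R_p\le R_p^{\rm c}\le\Gamma-\Psi_p(\epsilon)+\eta T.$$
The YES and NO values are therefore separated by $\Psi_p(\epsilon)-2\eta T$. ∎

In summary, under total variation with $p\ge2$, long horizons and small $\epsilon T$, the answers to Problem 1 are $H\epsilon^2$ and $2H\epsilon^2$ to leading order. The objective of [1] attains both. Under contamination, the evaluation threshold is $\Psi_p(\epsilon)/2+o(T)$ for every $p$ and every fixed value of $\epsilon T$.

**Remark 2.** These are worst-case statements about the exact objective (2), not about its particle estimate. We make no claim for the Euclidean norm on models. Under total variation with $p<2$ or intermediate $\epsilon T$, we determine only the order of the evaluation threshold (see the Appendix).

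## IV. EXAMPLE: GAUSSIAN MODELS

The ensembles of [1] have Gaussian transitions. To cover this kind of uncertainty, let the state consist of a finite mode and a real coordinate $y$. In an uncertain row the mode update is known, and
$$y_{t+1}=m(x_t,u_t)+v(x_t,u_t)+w_t,\qquad w_t\sim\mathcal N(0,1).$$
All other rows are known. The perturbation $v$ is bounded and measurable, it vanishes on known rows, and $\|v\|=\sup|v|$. The relevant scale is now $\epsilon\sqrt T$.

**Theorem IV.1.** *Let $\gamma=1$, $T\ge16$, $\epsilon>0$ and $p\in[1,\infty]$. Then $|R_p-S_p|\le T(\epsilon\sqrt T)^{\bar p}$. Even when $S_p$ is given, it is NP-hard to estimate $R_p$ within*
$$10^{-4}\,T\min\{1,\epsilon\sqrt T\}^{\bar p}.$$

*Proof.* Put $G_i=\sum_{t<i}v(x_t,u_t)w_t$ and $V_i=\sum_{t<i}v(x_t,u_t)^2$. Shifting any model by $\theta v$ has likelihood ratio $\exp(\theta G_i-\theta^2V_i/2)$. The first two derivatives of the expected reward at time $i$ are therefore $\mathbb E[rG_i]$ and $\mathbb E[r(G_i^2-V_i)]$.

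Both multipliers are centered and $r\in[0,1]$, so these derivatives have size at most $\sqrt i\,\|v\|/2$ and $i\|v\|^2$. The Taylor remainder is thus at most
$$\min\{T^2\|v\|^2,\;T^{3/2}\|v\|\}\le T(\sqrt T\|v\|)^{\bar p}.$$
Every bounded shift is feasible, so the argument of Theorem III.1 gives the upper bound.

For hardness, take a multigraph whose maximum cut contains a fraction $\mathrm{mc}\ge\frac12$ of the edges. Estimating $\mathrm{mc}$ within a ratio below $17/16$ is NP-hard [15]. Hence so is estimating it within an additive $1/100$.

Let $n=\lfloor T/4\rfloor$. A *query* to a vertex resets $y$ to zero, makes $n$ uncertain steps with $m=y$, and returns the sign of $y$. During a query, the mode records only the vertex, the step counter, and whether this is the first or second query. The process is as follows.

1. Choose a vertex $a$ with probability proportional to its degree. Query it, obtaining $\sigma$.
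2. With probability $\frac12$, set $(a^*,o)=(a,\sigma)$. Otherwise set $(a^*,o)=(a',-\sigma)$, where $(a,a')$ is a uniform edge at $a$.
3. Wait one step if $o=-1$. Then forget $o$ and query $a^*$, obtaining $\sigma'$.

The second query ends at time $2n+2$ if $o=1$, and at time $2n+3$ otherwise. The plan ticks only at time $2n+3$, so the known transition after the query recovers $o$ from the action. After one extra step if $o=1$, the process is absorbed at time $2n+4$ in a state with reward $(1-o\sigma')/2$. All other rewards are $\frac12$.

Let $X_a$ and $Y_a$ be the expected results of a first and a second query to $a$. Every uncertain step uses the action run, so given $a^*$, the result $\sigma'$ is independent of $o$. Therefore
$$J=\frac T2-\frac{T-2n-4}{2}\cdot\frac14\,\mathbb E_e\big[(X_a-X_{a'})(Y_a-Y_{a'})\big].$$

Let $\|v\|=\delta$. Pathwise comparison with the constant shifts $\pm\delta$ gives $|X_a|,|Y_a|\le\beta(\delta):=2\Phi(\delta\sqrt n)-1$, where $\Phi$ is the standard normal distribution function. By Cauchy–Schwarz and convexity,
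$$\tfrac14\,\mathbb E_e\big[(X_a-X_{a'})(Y_a-Y_{a'})\big]\le\beta(\delta)^2\,\mathrm{mc}.$$
Equality holds when $v=\pm\delta$ according to a maximum cut. Since $J-T/2=O(\delta^2)$, the gradient vanishes. Thus $S_p=T/2$ and
$$R_p=\frac T2-F\cdot\mathrm{mc},\qquad F=\frac{T-2n-4}{2}\sup_{D\ge0,\ \|D\|_p\le\epsilon}\mathbb E\,\beta(D)^2 .$$

Let $s=\min\{1,\epsilon\sqrt n\}$. For $p\ge2$, take $D=s/\sqrt n$. For $p<2$, take $D=1/\sqrt n$ with probability $s^p$ and $D=0$ otherwise. The function $\beta$ is concave with $\beta(0)=0$ and $\beta(1/\sqrt n)\ge\frac23$, so the supremum is at least $\frac49s^{\bar p}$.

Using $n\ge T/5$ and $T-2n-4\ge T/4$, we obtain
$$F\ge \tfrac1{90}\,T\min\{1,\epsilon\sqrt T\}^{\bar p}.$$
The constant $F$ does not depend on the graph. An estimate of the stated accuracy would therefore determine $\mathrm{mc}$ within $1/100$. ∎

## APPENDIX

### A. Special cases: $p=\infty$ and $1\le p<2$

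Let $\gamma=1$ and $\epsilon=\tau/T$, and let $T\to\infty$. The Poisson limit of the binomial law gives
$$\frac{\psi(s/T)}T\to\chi(s):=\int_0^1\big(1-e^{-sx}(1+sx)\big)\,dx=1-\frac{2-(2+s)e^{-s}}{s}.$$
The convergence is uniform in $s\in[0,T]$, because the functions are nondecreasing and bounded by one, and $\chi$ is continuous with limit one. Also $\chi(s)\sim s^2/6$ as $s\to0$.

For $p=\infty$, the threshold of Theorem III.5 is $(\chi(\tau)/2+o(1))T$. This is a lower bound for every $p$. As $\tau\to\infty$ it approaches $T/2$, which is the error of the constant estimate $T/2$.

For $1\le p<2$, the ratio $\chi(s)/s^p$ attains its maximum $c^*_p$ at some $s_p>0$. Every $Y\ge0$ with $\|Y\|_p\le\tau$ has $\mathbb E\chi(Y)\le c^*_p\tau^p$. If $\tau\le s_p$, a law on $\{0,s_p\}$ attains equality, so the threshold is $(c^*_p\tau^p/2+o(1))T$.

For $p=1$ we have $c_1^*\ge\chi(2)/2=e^{-2}$. The gradient penalty then misses a term that is linear in the radius, and no polynomial-time method recovers that term unless P = NP.

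Finally, combine these bounds with Theorem III.1 and the constant estimate. For every $p$, every $\tau>0$ and all sufficiently large $T$, the optimal polynomial-time error under total variation and Assumption 1 has order $T\min\{1,\tau\}^{\min\{p,2\}}$, provided P ≠ NP.
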